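# Distributed Observers of Size-Independent Order for Near-Optimal $H_\infty$ Control of Dissipative PDE Systems Using Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how complex the nodes of a sensor and actuator network must be to control a large dissipative partial differential equation (PDE) almost as well as a centralized linear controller. The plant is linear and possibly unstable, the domain is periodic, the disturbance is spatially distributed, and the cost is the full energy of state and input. For self-adjoint equations of any even order in one dimension, with irregularly placed point sensors and actuators, we prove the following. Whenever a given $H_\infty$ level $\gamma$ is attainable centrally, the level $(1+\delta)\gamma$ is attained by a nearest-neighbor network of observers with $O(\log^2(1/\delta))$ states and message entries per node. The bound depends on the order of the equation and on bounds for $\gamma$, the coefficients, the gains and the node spacing. It does not depend on the size of the domain or the number of unstable modes. Each observer is built from the model on its two adjacent cells, without solving any global design problem. For the heat equation, every network of identical nodes needs $\Omega(\log^2(1/\delta))$ states per node, so the order is sharp. For advection–reaction–diffusion equations in any dimension, with sensors and actuators supported in unit cells, the construction works with a size-independent order that is polynomial in $1/\delta$. Norm-bounded nonlinearities and the Kuramoto–Sivashinsky equation (KSE) under small disturbances are also treated.**

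## I. Introduction

Finite-dimensional control of dissipative PDEs relies on the fact that only finitely many modes are slow. Their number, however, grows with the domain. The KSE with instability parameter $\vartheta$ on a circle of length $\ell$ has about $\ell/(\pi\sqrt\vartheta)$ unstable modes. Sensor networks (SNs) are deployed precisely when the domain is large, and their nodes have little memory and communication capacity.

Wu and Wang [1] proposed finite-dimensional distributed consensus observers for $H_\infty$ control of such systems, to lighten the load of infinite-dimensional consensus filters such as [2]. In their scheme each node stores and transmits an estimate of all slow modes, receives the whole control input, and is assumed to observe the slow system by itself. The gains come from a local search on one bilinear matrix inequality for the entire network. Thus the burden on each node grows with the plant, and the distance from the best possible attenuation level is unknown. Later distributed observers and controllers replace local observability by a joint condition [3]–[5], but they too rest on estimates of the whole state. Rigorous finite-dimensional $H_\infty$ designs for PDEs [6], [7] are centralized and concern a fixed domain.

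A second line of work exploits spatial locality. Optimal feedback gains decay with distance for spatially invariant systems [8] and for more general networks [9]. Truncating them gives near-optimal linear quadratic regulators [10], [11], and domain-uniform decay is known for optimal control of PDEs [12]. Sufficient matrix inequalities for $H_\infty$ controllers with the interconnection structure of the plant appear in [13]. Closed-form optimal $H_\infty$ state feedback for a class that includes stable symmetric systems appears in [14]. The closest work is that of Rice and Verhaegen [15]. For a chain of finite-dimensional subsystems, they compute near-optimal controllers with chain structure by structure-preserving iterations over the whole chain. Low-rank structure of Riccati solutions is also used in [16]. For static linear quadratic control, on the other hand, designing each subcontroller from local model data alone costs a constant factor in performance [17].

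To the author's knowledge, these works do not show that nodes of fixed complexity can approach the centralized output feedback $H_\infty$ optimum of a PDE on arbitrarily large domains. Nor do they determine the complexity required. The contributions of this paper are as follows.

1) For one-dimensional self-adjoint equations with point sensors and actuators, $O(\log^2(1/\delta))$ states and message entries per node suffice to come within a factor $1+\delta$ of any prescribed, centrally attainable level (Theorem 1). The gains and the stability margin are also bounded independently of size. No node has to be detectable by itself, and no signal is broadcast.

2) The design is local. Apart from $\gamma$, $\delta$ and a priori bounds, a node needs only the model in its immediate neighborhood. This remains true in any dimension and without self-adjointness, with an order polynomial in $1/\delta$ (Theorem 1).

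3) For the heat equation, the order $\log^2(1/\delta)$ is necessary for networks of identical nodes of every size, even with unlimited communication (Theorem 2). In particular it is necessary for a single control loop. In the worst case, therefore, a node of an arbitrarily large one-dimensional network needs only a constant times as many states as one isolated loop.

Several tools are classical: the central $H_\infty$ controller [18], substructuring [19], sinc quadrature [20], linearization of noncommutative rational expressions [21], and an inequality of Newman [22]. Building a controller from copies of the plant data is reminiscent of gain scheduling [23]. The new steps are a size-uniform comparison of PDE and reduced model through finitely many ports per cell, a local realization whose order is the sum rather than the product of the two approximation orders, and the lower bound.

*Notations*: $\|\cdot\|$ denotes the $L^2$ norm or an operator norm, $|\cdot|$ the Euclidean norm, and $^*$ the adjoint. Spaces are complexified when needed. Throughout, $0<\delta\le1/2$. Constants in $O(\cdot)$ and $\lesssim$ depend only on the numbers $m,d,\Lambda$ introduced below, and never on the number $p$ of nodes. A quantity is *moderate* if its norm is at most $\delta^{-O(1)}$. A matrix partitioned by nodes is *sparse* if its block $(i,j)$ vanishes unless $i=j$ or $i$ and $j$ are neighbors.

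## II. Preliminaries and Problem Statement

### A. Dissipative PDE systems with SNs

Consider
$$\partial_t x=\mathcal Ax+Bu+w,\qquad y=Cx+v, \tag{1}$$
where $x(\cdot,t),w(\cdot,t)\in L^2(\Omega)$ and $u(t),y(t),v(t)\in\mathbb R^p$. Node $i$ measures $y_i$ and applies $u_i$. The operator is defined by a form on a space $V\subset L^2(\Omega)$ through $\langle\mathcal Ax,\phi\rangle=-a(x,\phi)$. All data are real. Fix $\Lambda\ge1$. We work under either of the following assumptions.

*Assumption 1:* $\Omega$ is a circle, which the nodes $z_1,\dots,z_p$ divide into cells with lengths in $[1/\Lambda,\Lambda]$. The space is $V=H^m(\Omega)$ with $m\ge1$, and
$$a(x,\phi)=\sum_{j=0}^m\int_\Omega a_j\,x^{(j)}\bar\phi^{(j)}dz,\qquad (B^*x)_i=b_ix(z_i),\qquad (Cx)_i=c_ix(z_i).$$
The $a_j$ are measurable, $a_m\ge1/\Lambda$, and $|a_j|,|b_i|,|c_i|\le\Lambda$. Adjacent nodes are neighbors. The *local data* of node $i$ are $b_i$, $c_i$, and the lengths and coefficients of its two adjacent cells.

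*Assumption 2:* $\Omega=(\mathbb R/\ell\mathbb Z)^d$ with $\ell$ a positive integer, and each unit cube carries one node. The space is $V=H^1(\Omega)$, and
$$a(x,\phi)=\int_\Omega\big(a_2\nabla x\cdot\nabla\bar\phi+(a_1\cdot\nabla x+a_0x)\bar\phi\big)dz,\qquad (B^*x)_i=\langle x,b_i\rangle,\qquad (Cx)_i=\langle x,c_i\rangle.$$
The matrix $a_2$ is symmetric and $a_2\ge1/\Lambda$. The coefficients and the Lipschitz constant of $a_2$ are bounded by $\Lambda$. The functions $b_i,c_i$ are supported in cube $i$ and have norm at most $\Lambda$. Touching cubes are neighbors. The *local data* of node $i$ are the data on its own and the neighboring cubes.

Any $b_i$ or $c_i$ may vanish, so sensors and actuators need not be collocated.

A *controller* is a finite-dimensional linear time-invariant system from $y$ to $u$. It has *level* $\gamma$ if the closed loop is exponentially stable and, from zero initial state,
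$$\int_0^{T}(\|x\|^2+|u|^2)\,dt\le\gamma^2\int_0^{T}(\|w\|^2+|v|^2)\,dt\qquad\text{for all }T. \tag{2}$$
The *centralized optimum* $\gamma_c$ is the infimum of the levels of all controllers, of any order and structure.

Gårding's inequality gives $\lambda_0=O(1)$ such that
$$\operatorname{Re}a(x,x)+\lambda_0\|x\|^2\gtrsim\|x\|_V^2. \tag{3}$$
Hence every closed loop generates an analytic semigroup with compact resolvent. It is exponentially stable exactly when it has no eigenvalue in $\operatorname{Re}s\ge0$. In that case (2) is equivalent to the bound $\gamma$ on its transfer function, on that half-plane or on its boundary.

### B. Local finite-dimensional models

We use local basis functions in place of global eigenfunctions. To control the approximation error, we first write the plant as a stable system with static feedback through a set of ports.

Under Assumption 1, divide each cell into $n_0\ge2$ equal subcells. Let $Dx$ list the derivatives of orders $0,\dots,m-1$ of $x$ at all subcell endpoints. Taylor's formula gives
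$$\|x\|^2\le2(\Lambda/n_0)^{2m}\|x^{(m)}\|^2+O(|Dx|^2).$$
By (3), we can fix first $n_0=O(1)$ and then $\lambda=O(1)$ so that
$$\operatorname{Re}a(x,x)+\lambda|Dx|^2-3\Lambda\|x\|^2\gtrsim\|x\|_V^2. \tag{4}$$
Under Assumption 2, let $D$ be the inclusion of $V$ into $L^2(\Omega)$, and let $|\cdot|$ denote the $L^2$ norm for port variables. Then (4) holds with $\lambda=\lambda_0+3\Lambda$. In both cases $B=D^*\bar B$ and $C=\bar CD$, where $\bar B$, $\bar C$ and $D$ (as an operator on $V$) have norm $O(1)$.

Restricting the weak form of (1) to a closed subspace $V_j\subset V$ gives its *Galerkin model*. Its state and disturbance lie in the $L^2$ closure of $V_j$. Denote its operator by $A_j$, and put
$$A_j^\circ=A_j-\lambda D^*D,\qquad \Phi_j(s)=D(s-A_j^\circ)^{-1}D^*\qquad(\operatorname{Re}s\ge-2\Lambda).$$
The choice $V_j=V$ is the PDE itself. The first lemma says that only the port function $\Phi_j$ has to be approximated.

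*Lemma 1:* There is $c_0>0$, depending only on $m,d,\Lambda$, with the following property. Suppose that
$$\|\Phi_1(s)-\Phi_2(s)\|\le c_0\delta\qquad(\operatorname{Re}s\ge-2\Lambda). \tag{5}$$
Then a controller with level $\gamma\in[1/\Lambda,10\Lambda]$ for model 1 has level $(1+\delta)\gamma$ for model 2. Suppose also that the controller has moderate matrices and no feedthrough. If the closed-loop resolvent is moderate on $\operatorname{Re}s\ge0$ for model 1, then it is so for model 2.

*Proof:* See Appendix A. □

*Lemma 2:* There is a finite-dimensional subspace $V_\delta$ such that (5) holds for the pair $V,V_\delta$. It has a basis, partitioned among the nodes, in which its Galerkin model reads
$$\mathsf M\dot x=\mathsf Ax+\mathsf Bu+\mathsf Mw,\qquad y=\mathsf Cx+v, \tag{6}$$
with $\mathsf M$ the Gram matrix, and the following hold.

(a) The matrices $\mathsf M,\mathsf A,\mathsf B,\mathsf C$ are sparse and moderate, and $\mathsf M^{-1}$ is moderate.

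(b) Their blocks in row $i$ and column $i$ depend only on $\delta$, the a priori constants and the local data of node $i$.

(c) Under Assumption 1, $\mathsf A$ is symmetric, each node has $O(\log^2(1/\delta))$ basis functions, and all off-diagonal blocks have rank at most $2m$. Under Assumption 2, each node has $\delta^{-O(1)}$ basis functions.

*Proof:* See Appendix B. □

### C. Problem statement

Let $\mathcal N_i$ be the set of neighbors of node $i$. An *observer network* is a controller of the form
$$\dot\xi_i=A_i\xi_i+L_iy_i+\sum_{j\in\mathcal N_i}G_{ij}m_{ij},\qquad m_{ij}=H_{ij}\xi_j,\qquad u_i=K_i\xi_i+\sum_{j\in\mathcal N_i}K_{ij}m_{ij}. \tag{7}$$
Here $m_{ij}$ is the message from node $j$ to node $i$. As in [1], links operate in continuous time without noise. Messages depend only on the sender's state, so nothing is relayed instantaneously.

A *local rule* determines the matrices $A_i,L_i,G_{ij},H_{ji},K_i,K_{ij}$ of node $i$ from its local data and the numbers $m,d,\Lambda,\gamma,\delta$. We seek a local rule that gives level $(1+\delta)\gamma$ whenever $\gamma_c\le\gamma$, with dimensions that are independent of $p$ and as small as possible.

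## III. Local Observer-Based $H_\infty$ Control Design

### A. A centralized observer with uniform margins

Regard (6) as $\dot x=Ax+Bu+w$, $y=Cx+v$ on $V_\delta$ with the $L^2$ inner product. In coordinates,
$$A=\mathsf M^{-1}\mathsf A,\quad A^*=\mathsf M^{-1}\mathsf A^T,\quad B=\mathsf M^{-1}\mathsf B,\quad B^*=\mathsf B^T,\quad C=\mathsf C,\quad C^*=\mathsf M^{-1}\mathsf C^T. \tag{8}$$
By Lemma 2(a), "moderate" means the same for the $L^2$ and Euclidean norms.

Suppose that some controller has level $\gamma_0\in[1/\Lambda,10\Lambda]$ for this model. Put $\gamma_1=(1+\delta)\gamma_0$ and $\mu=\gamma_1^{-2}$.

At frequency $\omega$, the response to $(w,0)$ satisfies $(\mathrm i\omega-A)x-Bu=w$ and $\|(x,u)\|\le\gamma_0\|w\|$. Pairing the equation with $w$ and applying the Cauchy–Schwarz inequality gives
$$N(\omega):=(\mathrm i\omega-A)(\mathrm i\omega-A)^*+BB^*-\mu\ \ge\ \gamma_0^{-2}-\mu\ \gtrsim\ \delta. \tag{9}$$
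For any $x$, the disturbance $w=(\mathrm i\omega-A)x$, $v=-Cx$ produces the state $x$ with $y=u=0$. Thus (9) also holds with $(A^*,C^*)$ in place of $(A,B)$.

Consider the Riccati equations
$$AP+PA^*+P^2=BB^*-\mu,\qquad A^*\tilde P+\tilde PA+\tilde P^2=C^*C-\mu. \tag{10}$$
By (9), their Hamiltonian matrices have no imaginary eigenvalues. A Riccati equation with this property and a definite quadratic coefficient has a unique self-adjoint stabilizing solution [24, Ch. 13]. We thus obtain $P,\tilde P$ for which
$$S=P+A^*,\qquad \tilde S=\tilde P+A$$
have their spectra in $\operatorname{Re}s>0$. Expansion using (10) gives
$$(\mathrm i\omega+S)^*(\mathrm i\omega+S)=N(\omega), \tag{11}$$
and likewise for $\tilde S$. Taking $\omega=0$ shows that $S,\tilde S,P,\tilde P$ are moderate. If $A=A^*$, the solutions are explicit:
$$S=(A^2+BB^*-\mu)^{1/2},\qquad \tilde S=(A^2+C^*C-\mu)^{1/2}. \tag{12}$$

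The next identity is used both for the design and for the lower bound. Given $\varphi$ and $x_0$, put $\psi(t)=e^{-St}\varphi$. Apply to any stable closed loop the disturbance
$$(w,v)=(\tilde Pe^{\tilde St}x_0,\,-Ce^{\tilde St}x_0)\quad(t<0),\qquad (w,v)=(\mu\psi,\,0)\quad(t>0). \tag{13}$$
For $t<0$ the square-integrable response is $x=e^{\tilde St}x_0$, with $y=u=0$ and the controller at rest. By (10), the quantity $\Pi=\|x\|^2+|u|^2-\gamma_1^2(\|w\|^2+|v|^2)$ equals $-\gamma_1^2\frac{d}{dt}\langle\tilde Px,x\rangle$ for $t<0$. For $t>0$ it equals
$$\|x-P\psi\|^2+|u+B^*\psi|^2+\frac d{dt}\big(\langle P\psi,\psi\rangle-2\operatorname{Re}\langle\psi,x\rangle\big).$$
Therefore
$$\int_{\mathbb R}\Pi\,dt=\int_0^\infty\big(\|x-P\psi\|^2+|u+B^*\psi|^2\big)dt-\Theta(\varphi,x_0), \tag{14}$$
where $\Theta(\varphi,x_0)=\langle P\varphi,\varphi\rangle-2\operatorname{Re}\langle\varphi,x_0\rangle+\gamma_1^2\langle\tilde Px_0,x_0\rangle$.

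Put $W=\tilde P-\mu P^{-1}$ and $E=WP=\tilde PP-\mu$. With $\psi$ now denoting the controller state, the central controller of [18] takes the form
$$\dot\psi=F\begin{bmatrix}\psi\\y\end{bmatrix}:=-S\psi+E^{-1}C^*(y-CP\psi),\qquad u=-B^*\psi. \tag{15}$$
Its state estimate is $\hat x=P\psi$.

*Lemma 3:* Whenever solutions of (10) satisfy $P>0$ and $W>0$, the controller (15) has level $\gamma_1$. If some controller has level $\gamma_0$ as above, then $P,W\ge\delta^{O(1)}$, and the closed-loop matrix $A_{cl}$ of (6) and (15) satisfies
$$\|(s-A_{cl})^{-1}\|\le\delta^{-O(1)}/(1+|s|)\qquad(\operatorname{Re}s\ge0). \tag{16}$$

*Proof:* Put $X=P^{-1}$, $e=x-\hat x$ and $r=w-\mu Xx$. From (10),
$$XA+A^*X+I=X(BB^*-\mu)X,$$
$$W(A+\mu X)+(A+\mu X)^*W+W^2=C^*C-\mu XBB^*X.$$
From (15), $u=-B^*X\hat x$ and $\dot e=(A+\mu X)e+r-W^{-1}C^*(Ce+v)$. For $\mathcal V=\langle Xx,x\rangle+\gamma_1^2\langle We,e\rangle$, completing squares gives
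$$\dot{\mathcal V}+\Pi=-\gamma_1^2\|r-We\|^2-\gamma_1^2|v+Ce|^2.$$
This proves (2). Without disturbances,
$$\dot{\mathcal V}\le-\|x\|^2-\gamma_1^2\|\mu Xx+We\|^2. \tag{17}$$
The right side is negative definite, so the closed loop is stable.

Now apply (14) to a controller of level $\gamma_0$. If $\mathcal E$ is the energy of (13), then $\Theta\ge(\gamma_1^2-\gamma_0^2)\mathcal E$. Moreover,
$$\mathcal E\ge\mu^2\int_0^\infty\|e^{-St}\varphi\|^2dt\ge\frac{\mu^2\|\varphi\|^2}{2\|S\|},\qquad \gamma_0^2\mathcal E\ge\int_{-\infty}^0\|x\|^2dt\ge\frac{\|x_0\|^2}{2\|\tilde S\|}.$$
Thus $\Theta\ge\delta^{O(1)}(\|\varphi\|^2+\|x_0\|^2)$. Taking $x_0=0$, and then $\varphi=P^{-1}x_0$, gives the bounds on $P$ and $W$. Consequently $A_{cl}$ is moderate, as are the quadratic form $\mathcal V$, the form in (17), and their inverses. This yields (16). □

### B. Rational approximation of the gains

The matrix $F$ depends on the entire plant. We approximate it by an expression that is the same for all plants.

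A *short expression of size $J$* is built from at most $J$ leaves by $O(1)$ nested levels of three operations: sums of any number of terms, products of two factors, and inversions whose results are moderate. Each leaf is one of $\mathsf M,\mathsf A,\mathsf B,\mathsf C$, a transpose of one of these, or a moderate multiple of a nodewise coordinate inclusion or projection, such as the identity.

*Lemma 4:* For every fixed $\beta$, there is a short expression $\hat F$ with $\|\hat F-F\|\le\delta^\beta$. Its size is $O(\log^2(1/\delta))$ if $\mathsf A$ is symmetric, and $\delta^{-O(1)}$ in general. Its form and scalar coefficients depend only on $\gamma_0,\delta,\beta$ and the a priori constants. The implied constants may depend on $\beta$.

*Proof:* The matrix $E^{-1}=P^{-1}W^{-1}$ is moderate. By (8) and (15), it suffices to approximate $S$ and $\tilde S$ to within an arbitrary fixed power of $\delta$. We treat $S$, as $\tilde S$ is analogous.

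In the symmetric case $S=N(0)^{1/2}$. For $t>0$,
$$\sqrt t=\frac2\pi\int_{\mathbb R}\frac{te^{\tau}}{t+e^{2\tau}}\,d\tau=\frac{\sqrt t}{\pi}\int_{\mathbb R}\operatorname{sech}\!\big(\tau-\tfrac12\log t\big)\,d\tau.$$
By Poisson summation, the trapezoidal rule with step $1/k$ has error $O(\sqrt t\,e^{-\pi^2k})$. Discarding the terms with $|\tau|>k$ gives
$$\Big|\sqrt t-\frac2{\pi k}\sum_{|j|\le k^2}\frac{te^{j/k}}{t+e^{2j/k}}\Big|\lesssim(1+t)e^{-k}. \tag{18}$$
Substitute $t=N(0)$, and take for $k$ an integer that is a large multiple of $\log(1/\delta)$. The inverses are moderate by (9).

In general, (11) and Parseval's identity give
$$\Gamma_0:=\frac1{2\pi}\int_{\mathbb R}N(\omega)^{-1}d\omega=\int_0^\infty e^{-St}e^{-S^*t}dt,\qquad \Gamma_1:=\frac1{2\pi}\int_{\mathbb R}\frac{N(\omega)^{-1}}{1-\mathrm i\omega}\,d\omega=(I+S)^{-1}\Gamma_0.$$
Hence $S=\Gamma_0\Gamma_1^{-1}-I$. Since $\Gamma_0\ge1/(2\|S\|)$, the matrix $\Gamma_1^{-1}$ is moderate. The integrands have moderate derivatives and are bounded by $\delta^{-O(1)}/(1+\omega^2)$. Symmetric Riemann sums with $\delta^{-O(1)}$ terms therefore give the required accuracy. Complex matrices are written as real $2\times2$ block matrices. □

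### C. Realization by a consensus process

Giving each term of (18) its own copy of the local state would cost $O(\log^4(1/\delta))$ states per node. The next lemma avoids this by keeping only the quantities that cross a link.

*Lemma 5:* Suppose that $\hat F$ has moderate size $J$ and that the off-diagonal blocks of its leaves have rank at most $r$. Then
$$\hat F=F_0+F_1Z^{-1}F_2, \tag{19}$$
where $F_0,F_2$ are block diagonal, $F_1,Z$ are sparse, and the diagonal blocks of $Z$ are square of dimension $O(rJ)$. These matrices and $Z^{-1}$ are moderate. The nonzero parts of their $i$th block rows are determined by the $i$th block rows and columns of the leaves.

*Proof:* We first represent every subexpression as $\mathcal C\mathcal M^{-1}\mathcal B$. After the unknowns are ordered by node, $\mathcal B$ and $\mathcal C$ are to be block diagonal and $\mathcal M$ sparse. For a leaf $Y$, use
$$Y=\begin{bmatrix}I&0\end{bmatrix}\begin{bmatrix}I&-Y\\0&I\end{bmatrix}^{-1}\begin{bmatrix}0\\I\end{bmatrix}.$$
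For a sum, take the direct sum of the matrices $\mathcal M$ and stack the outer factors. For a product and an inverse, use respectively
$$\begin{bmatrix}\mathcal C_1&0\end{bmatrix}\begin{bmatrix}\mathcal M_1&-\mathcal B_1\mathcal C_2\\0&\mathcal M_2\end{bmatrix}^{-1}\begin{bmatrix}0\\\mathcal B_2\end{bmatrix},\qquad \begin{bmatrix}0&I\end{bmatrix}\begin{bmatrix}\mathcal M&-\mathcal B\\\mathcal C&0\end{bmatrix}^{-1}\begin{bmatrix}0\\I\end{bmatrix}.$$
By block inversion, each of the $O(1)$ levels keeps $\mathcal B,\mathcal C,\mathcal M,\mathcal M^{-1}$ moderate. Couplings between nodes come only from leaves. Thus the final $\mathcal M$ has off-diagonal blocks $\mathcal M_{ij}$ of rank at most $rJ$.

To evaluate $\hat Fg=\mathcal C\chi$, we must solve $\mathcal M\chi=\mathcal Bg$. Let $U_{ij}$ have orthonormal rows spanning the row space of $\mathcal M_{ij}$, chosen by a fixed convention. Introduce the link variables $\zeta_{ij}=U_{ij}\chi_j$, and assign $\zeta_j=\operatorname{col}_{i\in\mathcal N_j}\zeta_{ij}$ to node $j$. The equations of node $i$ become
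$$\mathcal M_{ii}\chi_i+\sum_{j\in\mathcal N_i}\mathcal M_{ij}U_{ij}^T\zeta_{ij}=\mathcal B_ig_i,\qquad U_{ji}\chi_i-\zeta_{ji}=0\quad(j\in\mathcal N_i).$$
Write them as $\mathcal X\chi+\mathcal Y\zeta=\mathcal B'g$, with $\mathcal X,\mathcal B'$ block diagonal and $\mathcal Y$ sparse. Eliminating $\zeta$ recovers $\mathcal M$, so the square matrix $[\mathcal X\ \ \mathcal Y]$ has a moderate inverse. In particular, $\mathcal X$ is injective and its pseudoinverse $\mathcal X^+$ is moderate and block diagonal.

Let $Q$ be block diagonal, with orthonormal columns spanning $\ker\mathcal X^T$. Its $i$th block has $\dim\zeta_i=O(rJ)$ columns. Put $Z=Q^T\mathcal Y$. For any $\zeta$, the choice $\chi=-\mathcal X^+\mathcal Y\zeta$ gives $\mathcal X\chi+\mathcal Y\zeta=QZ\zeta$. Hence $Z^{-1}$ exists and is moderate. Now (19) holds with
$$F_0=\mathcal C\mathcal X^+\mathcal B',\qquad F_1=-\mathcal C\mathcal X^+\mathcal Y,\qquad F_2=Q^T\mathcal B'.$$
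Every step at node $i$ uses only the stated blocks. □

The nodes agree on the link variables through a primal–dual consensus process with multiplier $\nu$ and time constant $\varepsilon$. With $g=(\psi,y)$, the proposed controller is
$$\dot\psi=F_0g+F_1\zeta,\qquad \varepsilon\dot\zeta=-Z^T\nu,\qquad \varepsilon\dot\nu=-\nu+Z\zeta-F_2g,\qquad u=-\mathsf B^T\psi. \tag{20}$$
This has the form (7) with $\xi_i=(\psi_i,\zeta_i,\nu_i)$. Node $j$ sends node $i$ the vector $\zeta_{ij}$, the scalar $\mathsf B_{ji}^T\psi_j$, and the part of $Z_{ji}^T\nu_j$ belonging to $\zeta_{ji}$. The other parts of $Z_{ji}^T\nu_j$ vanish.

### D. Main result

*Theorem 1:* Let $\gamma\in[1/\Lambda,\Lambda]$ and $0<\delta\le1/2$. Under either Assumption 1 or Assumption 2, there is a local rule with the following properties for every plant with $\gamma_c\le\gamma$.

(a) The resulting observer network exponentially stabilizes the PDE (1) with level $(1+\delta)\gamma$.

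(b) Each node state and each message has dimension $O(\log^2(1/\delta))$ under Assumption 1, and $\delta^{-O(1)}$ under Assumption 2.

(c) All node matrices have norm at most $\delta^{-O(1)}$, and so does the closed-loop resolvent on $\operatorname{Re}s\ge0$. In particular, the closed-loop spectrum lies in $\operatorname{Re}s\le-\delta^{O(1)}$.

None of the constants depends on the domain size or the number of nodes.

*Proof:* Some controller has level $(1+\delta)\gamma$ for (1). By Lemmas 1 and 2, it has level $\gamma_0=(1+\delta)^2\gamma$ for (6). Lemmas 3–5 therefore apply with this $\gamma_0$.

The fast dynamics in (20) are governed by
$$\mathcal F=\begin{bmatrix}0&-Z^T\\Z&-I\end{bmatrix}.$$
By the singular value decomposition, $\mathcal F$ is orthogonally similar to a direct sum of blocks $\left[\begin{smallmatrix}0&-\sigma\\\sigma&-1\end{smallmatrix}\right]$ with $\sigma$ and $1/\sigma$ moderate. Their eigenvalues have real part at most $-\min(\sigma^2,1/2)$. Hence the resolvent of $\mathcal F$ is moderate on $\operatorname{Re}s\ge0$.

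Let $F_\varepsilon(s)$ be the transfer matrix from $g$ to $\dot\psi$ in (20). Then $F_\varepsilon(0)=\hat F$, and the resolvent identity gives $\|F_\varepsilon(s)-\hat F\|\le\varepsilon|s|\delta^{-O(1)}$. For a given $\beta$, choose $\varepsilon$ as a sufficiently high fixed power of $\delta$. Then
$$\|F_\varepsilon(s)-F\|\le\delta^\beta(1+|s|)\qquad(\operatorname{Re}s\ge0).$$
After elimination of $\zeta$ and $\nu$, the closed loop of (6) and (20) is that of (6) and (15) with the extra term $(F_\varepsilon-F)(\psi,Cx+v)$ in the equation for $\psi$. By (16), this term changes $(x,\psi)$ by at most $\delta^{\beta-O(1)}\|(x,\psi,v)\|$, where the exponent $O(1)$ is independent of $\beta$.

Fix $\beta$ large. A Neumann series shows that the closed-loop equations, with arbitrary forcing, are uniquely solvable on $\operatorname{Re}s\ge0$ with moderate resolvent. It also shows that the transfer function to $(x,u)$ changes by at most $\delta\gamma$. Thus (20) has level $(1+\delta)^4\gamma$ for (6).

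By Lemma 1, it has level $(1+\delta)^5\gamma$ and a moderate closed-loop resolvent for (1). Replacing $\delta$ by $\delta/10$ proves (a) and (c). Part (b) follows from Lemmas 2(c), 4 and 5. The numbers $\mu,\beta,\varepsilon$ and the quadrature rules depend only on $m,d,\Lambda,\gamma,\delta$, so the rule is local by Lemmas 2(b) and 5. □

The design carried out at node $i$ can be summarized as follows.

*Algorithm 1:*

*Step 1:* Construct the local basis of Appendix B, and the $i$th block rows and columns of (6).

*Step 2:* Insert them into the linearization of the fixed expression $\hat F$ from Lemma 4.

*Step 3:* Compute the local pseudoinverse and null space of Lemma 5, and run the $i$th block of (20).

*Remark 1:* Suppose that a sensor fails, an actuator gain changes, or the medium changes in one cell. Only the nodes whose local data are affected repeat Algorithm 1. All guarantees persist as long as the modified plant still has $\gamma_c\le\gamma$. The rule itself does not test this condition.

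The design in [1] treats a nonlinearity as a norm-bounded input by means of a scalar multiplier $\tau$. Any centralized guarantee of this kind for (1) passes to the network.

*Corollary 1:* Let $\kappa,\tau,\gamma>0$, and replace $w$ in (1) by $w+w_f$. Suppose that some stabilizing controller ensures, from zero initial state and for all $T$,
$$\int_0^T\big((1+\tau\kappa^2)\|x\|^2+|u|^2\big)dt\le\int_0^T\big(\tau\|w_f\|^2+\gamma^2\|w\|^2+\gamma^2|v|^2\big)dt. \tag{21}$$
Then a local rule with the dimensions of Theorem 1(b) globally exponentially stabilizes
$$\partial_tx=\mathcal Ax+f(x)+Bu+w$$
and gives (2) with $(1+\delta)\gamma$, for every Lipschitz map $f:L^2\to L^2$ with $\|f(x)\|\le\kappa\|x\|/(1+\delta)$. The rule and the constants now also depend on $\kappa,\tau,\gamma$.

*Proof:* Put $\alpha^2=1+\tau\kappa^2$ and $\gamma_e^{-2}=\tau^{-1}+\gamma^{-2}$. Minimize the right side of (21) over all splittings of $w+w_f$. This shows that (21) is equivalent to (2) with level $\gamma_e/\alpha$, for the state $\alpha x$ and the output $(\alpha\gamma/\gamma_e)y$. The rescaled plant has gains $\alpha b_i$ and $(\gamma/\gamma_e)c_i$.

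Theorem 1, with a larger $\Lambda$, gives (21) with its right side multiplied by $(1+\delta)^2$. Substituting $w_f=f(x)$ gives (2).

The linear gain from $w_f$ to $x$ is strictly less than $(1+\delta)/\kappa$. This remains true with a weight $e^{\epsilon t}$ for small $\epsilon>0$. Without disturbances, the small-gain estimate therefore bounds $e^{\epsilon t}x$ in $L^2$ by a multiple of the initial norm. Variation of constants gives exponential decay. □

## IV. Optimality of the Observer Order

Consider the heat equation $\mathcal A=\partial_z^2$ on a circle of length $p$, with $z_i=i$ and $b_i=c_i=1$. All nodes have the same local data. We say that a controller has *identical nodes of order $n$* if its state-space matrices are block circulant with $n$ states per node. Feedthrough, arbitrary gains and communication between all pairs of nodes are allowed. For $p=1$ this includes every controller of order $n$.

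*Theorem 2:* There are absolute constants $c,\delta_0>0$ such that, for every $p\ge1$ and $\delta\le\delta_0$, a controller for this plant with identical nodes of order $n$ and level $(1+\delta)\gamma_c$ satisfies
$$n\ge c\log^2(1/\delta).$$

*Proof:* Let $(A,B,C)$, with $C=B^*$, be the Galerkin model on trigonometric polynomials of frequency at most $R$. By Céa's lemma, its port function converges to that of the PDE uniformly on compact sets as $R\to\infty$. The bound (B2) in Appendix B controls large $|s|$. Fix $R\ge1/\delta$ so that (5) holds with $\Lambda=2$. All constants below are absolute.

*Step 1: The critical direction.* Comparison with the piecewise linear interpolant gives $\|x\|\le|Cx|+\pi^{-2}\|Ax\|$. Hence $A^2+BB^*\ge0.98$. For $0\le\sigma\le1/\sqrt2$, put
$$S=(A^2+BB^*-\sigma^2)^{1/2}\ge2/3,\qquad P=S-A\ge S.$$
Then $P=\tilde P$ solves (10) with $\mu=\sigma^2$. Testing with a constant function shows that $\lambda_{\min}(P)\le\sqrt{1-\sigma^2}$. By continuity, there is a smallest $\sigma$ with $\lambda_{\min}(P)=\sigma$, and it lies in $[2/3,1/\sqrt2]$. Fix this $\sigma$ and a unit vector $\varphi$ with $P\varphi=\sigma\varphi$.

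For each positive $\sigma'<\sigma$, the corresponding $W=P-\sigma'^2P^{-1}$ is positive. Lemmas 3 and 1 give $\gamma_c\le(1+\delta)/\sigma$. By Lemma 1 again, the given controller has level $(1+\delta)^3/\sigma$ for the Galerkin model.

Apply (14) with $\gamma_1=1/\sigma$ and $x_0=\sigma\varphi$, for which $\Theta=0$. The energy of (13) is
$$\langle Px_0,x_0\rangle+\mu\int_0^\infty\|e^{-St}x_0\|^2dt+\mu^2\int_0^\infty\|e^{-St}\varphi\|^2dt=O(1).$$
Therefore
$$\int_0^\infty|u+Ce^{-St}\varphi|^2dt\lesssim\delta. \tag{22}$$

*Step 2: Regularity of $\varphi$.* We have $|Cx|\lesssim\|x\|^{3/4}(\|x\|+\|Ax\|)^{1/4}$ and $\|Ax\|\le\|Sx\|+\|x\|$. Thus, for $t>0$ and $\operatorname{Re}s=1$,
$$\|Ce^{At}\|+e^{t/2}\|Ce^{-St}\|\lesssim1+t^{-1/4},\qquad \|C(s-A)^{-1}\|+\|C(s+S)^{-1}\|\lesssim|s|^{-3/4}. \tag{23}$$
The operator $\Delta=S+A$ satisfies $S\Delta-\Delta A=BB^*-\sigma^2$. Hence
$$\Delta=\int_0^\infty e^{-St}(BB^*-\sigma^2)e^{At}dt,$$
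and $\|\Delta\|\lesssim1$ by (23). Since $2A=\Delta-P$ and $2S=\Delta+P$, we get $\|A\varphi\|+\|S\varphi\|\lesssim1$. Taking squared norms in $S\varphi=(A+\sigma)\varphi$ also gives
$$|C\varphi|^2=2\sigma\langle S\varphi,\varphi\rangle\in[8/9,1].$$

*Step 3: The controller must reproduce a square root.* The operator $P$ commutes with translation by one cell. We may therefore choose $\varphi$, now complex, with $\varphi(z+1)=e^{\mathrm i\theta}\varphi(z)$. All closed-loop signals inherit this symmetry. Thus $u$, $y$ and $C\varphi$ are multiples of the unit vector $p^{-1/2}(e^{\mathrm i\theta j})_j$, and we identify them with scalars.

The controller state lies in a space of dimension $n$ and vanishes at $t=0$. Hence the Laplace transforms over $t>0$ satisfy
$$\pi_0(s)\hat u(s)=\pi_1(s)\hat y(s)$$
for complex polynomials $\pi_0\not\equiv0$ and $\pi_1$ of degree at most $n$.

Let $s=1+\mathrm i\omega$ with $\omega_0\le|\omega|\le\omega_1:=\delta^{-2/7}$, where $\omega_0$ is a large constant. By (22) and Step 2,
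$$\hat u=-C(s+S)^{-1}\varphi+O(\sqrt\delta)=-\frac{C\varphi}{s}+O(|s|^{-7/4}),$$
$$\hat y-C(s-A)^{-1}B\hat u=C(s-A)^{-1}\big(\sigma\varphi+\mu(s+S)^{-1}\varphi\big)=\frac{\sigma C\varphi}{s}+O(|s|^{-7/4}).$$
On this symmetry class, Poisson summation gives
$$C(s-A)^{-1}B=\sum_{|\theta+2\pi l|\le R}\frac1{s+(\theta+2\pi l)^2}=\frac1{2\sqrt s}\sum_{j\in\mathbb Z}e^{\mathrm ij\theta-|j|\sqrt s}+O(1/R).$$
Consequently $\hat u\neq0$ and $\hat y/\hat u=-\sigma+1/(2\sqrt s)+O(|s|^{-3/4})$. With $\pi_2=\pi_0+\sigma\pi_1$, it follows that $\pi_1\not\equiv0$ and
$$\pi_2(s)=\frac{\pi_1(s)}{2\sqrt s}\big(1+O(|\omega|^{-1/4})\big). \tag{24}$$

*Step 4: Counting zeros.* The polynomial
$$h(\omega)=\pi_2(1+\mathrm i\omega)\pi_1(1-\mathrm i\omega)+\mathrm i\,\pi_2(1-\mathrm i\omega)\pi_1(1+\mathrm i\omega)$$
has degree at most $2n$. By (24), its leading terms cancel for positive $\omega$, because $e^{-\mathrm i\pi/4}+\mathrm ie^{\mathrm i\pi/4}=0$. They add for negative $\omega$. Hence $h\not\equiv0$, and
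$$|h(\omega)|\lesssim\omega^{-1/4}|h(-\omega)|\qquad(\omega_0\le\omega\le\omega_1).$$
As in [22], every complex $\varrho$ satisfies
$$\int_{\omega_0}^{\omega_1}\log\Big|\frac{\omega+\varrho}{\omega-\varrho}\Big|\frac{d\omega}\omega\le\int_0^\infty\log\Big|\frac{t+1}{t-1}\Big|\frac{dt}t=\frac{\pi^2}2.$$
Summing over the zeros of $h$ gives
$$\pi^2n\ge\int_{\omega_0}^{\omega_1}\Big(\frac14\log\omega-O(1)\Big)\frac{d\omega}\omega=\frac1{98}\log^2\frac1\delta-O\Big(\log\frac1\delta\Big).\qquad\square$$

*Remark 2:* Since $\Theta=0$ in Step 1, identity (14) also shows that no level below $1/\sigma$ is attainable for the Galerkin model. Letting $\delta\to0$ gives $\gamma_c\in[\sqrt2,3/2]$. Theorem 1 therefore applies with $\gamma=\gamma_c$ and $\Lambda=2$, and it assigns identical observers to nodes with identical data. The least order of identical nodes is thus $\Theta(\log^2(1/\delta))$, uniformly in $p$.

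## V. Application to KSE System

Consider the example of [1] on a circle of arbitrary length $\ell$, with a distributed disturbance:
$$\partial_tx=-\vartheta\partial_z^4x-\partial_z^2x-x\partial_zx+Bu+w,\qquad y=Cx+v. \tag{25}$$
Its linear part has the form of Assumption 1 with $m=2$, $a_2=\vartheta$, $a_1=-1$ and $a_0=0$. Every positive eigenvalue has both a sine and a cosine eigenfunction, so no single sensor can detect an unstable plant. The next result shows that the hypothesis of Theorem 1 nevertheless holds uniformly in $\ell$ for a broad class of arrays.

*Corollary 2:* Let Assumption 1 hold for the linear part of (25), with $b_i,c_i\in\{0,1\}$.

(a) Suppose that sensors and actuators are both present. Suppose also that the gaps between consecutive sensors, and those between consecutive actuators, are at most $h<\pi\sqrt\vartheta$. Then $\gamma_c$ is bounded in terms of $\vartheta,h,\Lambda$ alone.

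(b) If $\gamma_c\le\gamma\in[1/\Lambda,\Lambda]$, the network of Theorem 1 gives (2) with $(1+2\delta)\gamma$ for the nonlinear equation (25), for all disturbances of $L^2(0,\infty)$ norm at most $c\delta$. The constant $c>0$ depends only on $\Lambda$.

*Proof:* (a) Here constants may also depend on $\vartheta$ and $h$. If $x$ vanishes at all sensors, Wirtinger's inequality gives $\|x\|\le(h/\pi)\|x'\|$. Together with $\|x'\|^2\le\|x\|\|x''\|$, this yields
$$a(x,x)\ge(\vartheta-h^2/\pi^2)\|x''\|^2\gtrsim\|x\|_V^2.$$
A general $x$ differs from such a function by a sum of disjoint bumps of $V$-norm $O(|Cx|)$. Young's inequality gives $a(x,x)+\lambda_1|Cx|^2\gtrsim\|x\|_V^2$ for some $\lambda_1=O(1)$. The same holds with $B^*$ in place of $C$.

On any finite-dimensional Galerkin model, use
$$\dot{\hat x}=A\hat x+Bu+\lambda_1C^*(y-C\hat x),\qquad u=-\lambda_1B^*\hat x.$$
Energy estimates in $L^2(0,T;V)$, first for $x-\hat x$ and then for $x$, give a level $\bar\gamma$ independent of $\ell$ and of the Galerkin space. Lemmas 1 and 2, with $\Lambda$ enlarged to exceed $\bar\gamma$, prove (a).

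(b) Let $\mathcal Z(T)^2$ and $\mathcal D(T)^2$ be the integrals on the left and right of (2). Since $\langle x\partial_zx,x\rangle=0$, weak solutions are global and satisfy
$$\sup_{t\le T}\|x\|^2+\int_0^T\|x\|_V^2dt\lesssim\mathcal Z^2+\mathcal D^2.$$
Also $\|x\partial_zx\|\lesssim\|x\|\|x\|_V$. Treating this term as a disturbance gives
$$\mathcal Z\le(1+\delta)\gamma\mathcal D+O\big((\mathcal Z+\mathcal D)^2\big).$$
If $\mathcal D\le c\delta$ with $c$ small, continuity in $T$ first gives $\mathcal Z\lesssim c\delta$. The same inequality then gives $\mathcal Z\le(1+2\delta)\gamma\mathcal D$. □

For these arrays, a node in the scheme of [1] would have to store and transmit at least as many numbers as there are unstable modes, about $\ell/(\pi\sqrt\vartheta)$. The nodes of Theorem 1 need $O(\log^2(1/\delta))$ numbers for every $\ell$.

## VI. Conclusions

For the dissipative PDEs considered here, nearest-neighbor observers of size-independent order come arbitrarily close to the centralized $H_\infty$ optimum. Once the target level is specified, each observer can be designed from local data. In the one-dimensional self-adjoint case, $O(\log^2(1/\delta))$ states per node suffice, and this is sharp for identical nodes.

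The results concern periodic domains, distributed disturbances and the full-energy cost. They use ideal links and gains that may grow polynomially in $1/\delta$. We have not determined the least message dimension, the sharp order in higher dimensions, or whether a large network can save states by giving different tasks to nodes with identical data.

## Appendix A

*Proof of Lemma 1:* Put $\epsilon=c_0\delta$. We work in the frequency domain with $\operatorname{Re}s\ge0$.

*Step 1: Errors at the ports.* Close the loop around
$$(s-A_1)x_1=Bu+w_1+\lambda D^*e,\qquad y=Cx_1+\bar Ce+v. \tag{A1}$$
With $\eta=Dx_1+e$ and $q=\lambda\eta+\bar Bu$, these equations read $(s-A_1^\circ)x_1=D^*q+w_1$ and $y=\bar C\eta+v$.

Put $x^\flat=\lambda(s+\lambda_0-A_1)^{-1}D^*e$. By (3), $\|x^\flat\|_V\lesssim|e|$. The difference $x_1-x^\flat$ solves the unperturbed loop with disturbances $w_1+\lambda_0x^\flat$ and $v+\bar Ce+Cx^\flat$. Therefore
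$$\|(x_1,u)\|\le\gamma\|(w_1,v)\|+O(|e|). \tag{A2}$$
Testing (A1) with $x_1$ and using (3) bounds $\|x_1\|_V$, and gives
$$|q|\lesssim\|x_1\|+|u|+\|w_1\|+|e|. \tag{A3}$$
The estimate (A3) does not use stability, so it also holds for model 2.

*Step 2: Stability.* Take a solution of loop 2 with $v=0$, disturbance $w$, and a forcing $g$ in the equation of the controller state $\xi$. Put $\eta=Dx_2$, $q=\lambda\eta+\bar Bu$ and $x_1=(s-A_1^\circ)^{-1}D^*q$. Then $(x_1,\xi)$ solves (A1) with $w_1=0$, the same $g$, and
$$e=(\Phi_2-\Phi_1)q+D(s-A_2^\circ)^{-1}w,\qquad |e|\le\epsilon|q|+O(\|w\|).$$

If $w=g=0$, then (A2) and (A3) give $|q|\lesssim\epsilon|q|$. For small $c_0$ this forces $q=0$. Hence $x_1=x_2=0$ and $e=0$, and stability of loop 1 gives $\xi=0$. Thus loop 2 is stable.

Under the additional hypotheses of the lemma, superposition gives
$$|q|\le O(|e|)+\delta^{-O(1)}|g|,\qquad |\xi|\le\delta^{-O(1)}(|e|+|g|).$$
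Absorb the term $\epsilon|q|$ and use $\|x_2\|\lesssim|q|+\|w\|$. This proves the resolvent bound.

*Step 3: The level under Assumption 2.* Let $s=\mathrm i\omega$, and take the response of loop 2 to $(w,v)$, with $\eta$ and $q$ as in Step 2. Let $w_1$ be the orthogonal projection of $w$ onto the state space of model 1, and put $x_1=\Phi_1(q+w)$. Then (A1) holds with $e=x_2-x_1=(\Phi_2-\Phi_1)(q+w)$. By (A3) for model 2, $|e|\lesssim\epsilon(\|(x_2,u)\|+\|w\|)$. Now (A2) gives the claim for small $c_0$.

*Step 4: The level under Assumption 1.* Here $x_1$ need not be close to $x_2$, so we compare costs instead. Put $\mu^{-1}=(1+\delta)\gamma^2$, so that $\mu\le\Lambda^2$. For a given $q$, define
$$x_j=(\mathrm i\omega-A_j^\circ)^{-1}(D^*q+w_j),\qquad J_j=\|w_j\|^2-\mu\|x_j\|^2,$$
$$\Psi_j(q,\rho)=\min_{w_j}\big(J_j-2\operatorname{Re}\langle\rho,Dx_j\rangle\big).$$
The function $J_j$ is strictly convex in $w_j$, because $A_j^\circ$ is self-adjoint and $A_j^\circ\le-3\Lambda$. Completing the square gives
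$$\Psi_j=-\langle Y_j\rho,\rho\rangle-\mu\langle Y_jq,q\rangle-2\operatorname{Re}\langle\rho,(Y_j'-\mathrm i\omega Y_j)q\rangle.$$
Here, with $\varsigma^2=\mu-\omega^2$,
$$Y_j=D\big((A_j^\circ)^2-\varsigma^2\big)^{-1}D^*=\frac{\Phi_j(-\varsigma)-\Phi_j(\varsigma)}{2\varsigma},$$
$$Y_j'=-DA_j^\circ\big((A_j^\circ)^2-\varsigma^2\big)^{-1}D^*=\frac{\Phi_j(-\varsigma)+\Phi_j(\varsigma)}2.$$
The number $\varsigma$ is imaginary or lies in $[-\Lambda,\Lambda]$. By (5), and by Cauchy's estimate when $|\varsigma|\le\Lambda$,
$$\|Y_1-Y_2\|\lesssim\epsilon/(1+|\omega|),\qquad \|Y_1'-Y_2'\|\le\epsilon.$$
Hence, for some $c_1=O(1)$,
$$|\Psi_1-\Psi_2|\le c_1\epsilon(|q|^2+|\rho|^2). \tag{A4}$$

Take the response of loop 2 to $(w_2,v)$, with $\eta=Dx_2$ and $q=\lambda\eta+\bar Bu$. Put $\theta=1/(c_1\epsilon)$. Let $w_1$ minimize $J_1+\theta|\eta-Dx_1|^2$, and set $e=\eta-Dx_1$ and $\rho=\theta e$. The first-order condition shows that $w_1$ also attains $\Psi_1(q,\rho)$. By (A4),
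$$J_2\ge\Psi_2(q,\rho)+2\operatorname{Re}\langle\rho,\eta\rangle\ge J_1+\theta|e|^2-c_1\epsilon|q|^2.$$
On the other hand, $x_1$ solves (A1) with the same $u$, $y$ and $v$. Squaring (A2) gives
$$J_1+|v|^2-\mu|u|^2\ge-O(1/\delta)|e|^2.$$
For small $c_0$, the number $\theta$ exceeds this $O(1/\delta)$. Combining the last two inequalities with (A3) for model 2 yields
$$\mu\|(x_2,u)\|^2\le\|(w_2,v)\|^2+O(\epsilon)\big(\|(x_2,u)\|^2+\|w_2\|^2\big).$$
For small $c_0$, this gives the level $(1+\delta)\gamma$. □

## Appendix B

*Proof of Lemma 2:* Let $\operatorname{Re}s\ge-2\Lambda$. For any Galerkin space, put $x=(s-A_j^\circ)^{-1}D^*q$. Testing with $x$ and using (4) gives
$$\|x\|_V\lesssim|q|,\qquad |s|\,\|x\|^2\lesssim|q|^2. \tag{B1}$$
By Céa's lemma, the Galerkin error in $V$ is at most $O(1+|s|)$ times the best approximation error.

*Assumption 1.* The interpolation inequality for traces, summed over subcells by Hölder's inequality, gives
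$$|Dx|\lesssim\|x\|^{1/(2m)}\|x\|_V^{1-1/(2m)}.$$
Thus every Galerkin space, including $V$, satisfies
$$\|\Phi_j(s)\|\lesssim|s|^{-1/(4m)}. \tag{B2}$$

On a subcell $I$, let $T$ be the self-adjoint operator of the form $a$ on $H_0^m(I)$. By (4), $T\ge3\Lambda$, and $\|T^{1/2}\phi\|$ is uniformly equivalent to $\|\phi\|_{H^m(I)}$. Let $\mathcal H_I$ be the space of functions in $H^m(I)$ that are $a$-orthogonal to $H_0^m(I)$. It has dimension $2m$. Each of its elements is determined by its boundary derivatives of order less than $m$, and its $H^m(I)$ norm is bounded by a constant times their size.

For an integer $k\ge1$, put $t_j=3\Lambda2^j$ and
$$\mathcal K_I=\operatorname{span}\big\{T^l\,\mathbf 1_{[t_j,2t_j)}(T)\,\phi:\ \phi\in\mathcal H_I,\ 0\le j<k,\ 0\le l<2k\big\}\subset H_0^m(I).$$
Its dimension is at most $4mk^2$. Let $V_\delta$ consist of all $x\in V$ whose restriction to each $I$ lies in $\mathcal H_I+\mathcal K_I$.

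For the PDE, the solution $x$ in (B1) has on $I$ the form $\phi-s(s+T)^{-1}\phi$, where $\phi\in\mathcal H_I$ has the boundary data of $x$. Expand $1/(s+t)$ on $[t_j,2t_j)$ about $3t_j/2$. Since $|s+3t_j/2|\ge5t_j/6$, the geometric series has ratio at most $3/5$. Since also $|s+t|\ge t/3$, the error after $2k$ terms is at most $3\cdot2^{-k}/t$. For $t\ge t_k$ we approximate by zero, and there $\sqrt t/|s+t|\lesssim2^{-k/2}$.

By the spectral theorem and summation over subcells, the distance in $V$ from $x$ to $V_\delta$ is $O(|s|2^{-k/2}|q|)$. The two port functions therefore differ by $O((1+|s|)^22^{-k/2})$. Use this bound for $|s|\le2^{k/8}$, and (B2) otherwise. The difference is then $O(2^{-k/(32m)})$ on the whole half-plane, so (5) holds for some $k=O(\log(1/\delta))$.

As a basis, take an $L^2$-orthonormal basis of each $\mathcal K_I$, chosen by a fixed convention. Add the functions that lie piecewise in $\mathcal H_I$ and for which $Dx$ is a unit coordinate vector. If $\mathbf x$ is the coordinate vector of $x\in V_\delta$, then $\|x\|_V\lesssim2^{k/2}|\mathbf x|$, and
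$$|\mathbf x|\lesssim\|x\|+|Dx|\lesssim\|x\|^{1/(2m)}\big(2^{k/2}|\mathbf x|\big)^{1-1/(2m)}.$$
Hence $|\mathbf x|\lesssim2^{mk}\|x\|$. This proves that all the matrices in (a) are moderate.

Assign to node $i$ the coordinates belonging to the subcells and endpoints in $[z_i,z_{i+1})$. Then $\mathsf B$ and $\mathsf C$ are block diagonal. The only basis functions that extend across $z_{i+1}$ are the $m$ functions attached to that point. This gives sparsity, the rank bound and (b). The bound $2m$ allows for the case $p=2$.

*Assumption 2.* Use continuous multilinear elements on a uniform grid of width $h$, with $1/h$ an integer. Assign each vertex to the half-open unit cube that contains it. Interior elliptic regularity, summed over cubes, bounds the PDE solution in (B1) by $\|x\|_{H^2}\lesssim(1+|s|)|q|$. By Céa's lemma, the port functions differ by $O((1+|s|)^2h)$. By (B1), both are $O(|s|^{-1/2})$. Splitting at $|s|=h^{-2/5}$ gives the uniform error $O(h^{1/5})$.

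Thus (5) holds with $h$ a small multiple of $\delta^5$. Each node has $h^{-d}$ basis functions, the Gram matrix is comparable to $h^dI$, and the remaining matrices are moderate. Sparsity and (b) follow from the supports of the basis functions. □
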